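# A TDI description of the kernel polytope for clique-acyclic orientations of claw-free perfect graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Király and Pap proved that Rothblum's description of the stable marriage polytope is totally dual integral (TDI). Stable marriages are the kernels of an orientation, without directed triangles, of the line graph of a bipartite graph. We extend the theorem to such orientations of all claw-free perfect graphs. Rothblum's inequalities no longer suffice, but adding inequalities for triangles and induced octahedra gives a TDI description of the kernel polytope of polynomial size. For orientations of quasi-line graphs without directed triangles, we also show that Rothblum's system alone is box-TDI whenever its polytope is integral, and that this can be tested in polynomial time.

## 1 Introduction

The polyhedral study of the stable marriage problem of Gale and Shapley [10] began with the linear descriptions of Vande Vate [19] and Rothblum [15]. Király and Pap [11] proved that Rothblum's system is TDI, and Barbato and Lancini [3] recently showed that it is box-TDI. For non-bipartite preference systems, Chen, Ding, Hu and Zang [6] proved that the system is TDI exactly when its polytope is integral. Xiao [20] characterized the clique-acyclic orientations of line multigraphs in which every induced subdigraph has these properties.

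All these results concern kernels in line graphs or line multigraphs. For general digraphs, Chen, Chen and Zang [5] studied a weaker system, with edge inequalities in place of clique inequalities. Pass-Lanneau, Igarashi and Meunier [13] showed how to find one kernel of a clique-acyclic orientation of a claw-free perfect graph in polynomial time.

Our main result is a TDI description of the convex hull of kernels for every clique-acyclic orientation of a claw-free perfect graph (Theorem 3.4). It uses two new families of inequalities, and neither can be omitted. We also determine when Rothblum's system suffices, in the larger class of clique-acyclic orientations of quasi-line graphs: there integrality, TDI and box-TDI are equivalent and can be tested in polynomial time (Theorem 3.5). They hold for claw-free perfect graphs with no induced 3-sun (Corollary 3.6), which contains the theorems of [11] and [3]. We do not cover cyclic preference triangles, which are allowed in [6], or pairs of opposite arcs, which are allowed between parallel edges in [20].

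Let $G=(V,E)$ be a simple graph and $D$ an *orientation* of $G$, in which every edge gets exactly one direction. We write $u\to v$ for an arc, and $N(v)$, $N^+(v)$, $N^-(v)$ for the sets of neighbours, out-neighbours and in-neighbours. Square brackets mean that $v$ is included. A *kernel* is a stable set that meets every $N^+[v]$. The orientation is *clique-acyclic* if it has no directed triangle. Every nonempty clique is then linearly ordered, from its *source* to its *sink*.

A graph is *claw-free* if no node has three pairwise non-adjacent neighbours, and *quasi-line* if every $N(v)$ can be partitioned into two cliques. Quasi-line graphs are claw-free. Claw-free perfect graphs are quasi-line, by the perfect graph theorem applied to $N(v)$.

For a quasi-line graph, let $\mathcal Q$ be any family of cliques such that each $N[v]$ is the union of two members containing $v$. One may take all cliques, but $2|V|$ suffice. *Rothblum's system* is

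$$x\ge 0, \tag{1}$$
$$x(Q)\le 1\qquad \text{if } Q\in\mathcal Q, \tag{2}$$
$$x(N^+[v])\ge 1\qquad\text{if } v\in V. \tag{3}$$

We denote its polytope by $P$. The integer points of $P$ are the incidence vectors of kernels. The system of [15] is the case where $G$ is the line graph of a bipartite preference system, arcs point to the preferred edge, and $\mathcal Q$ consists of the stars.

To define the new inequalities, let $m\in\{3,4\}$, and let $Z\subseteq V$ be given with an identification of $G[Z]$ with the line graph of $K_m$. Thus $G[Z]$ is a triangle or an octahedron. For $F\subseteq Z$, let $\tau(F)$ be the minimum number of nodes of $K_m$ covering the edge set $F$. For every such $Z$ and identification we take

$$\sum_{u\in V}\tau(Z\cap N^-[u])\,x_u\ \ge\ m-1. \tag{4}$$

If a set $K$ meets $N^+[v]$ for every $v\in Z$, then the sets $Z\cap N^-[u]$, $u\in K$, cover $Z$. Since $\tau$ is subadditive and $\tau(Z)=m-1$, the incidence vector of $K$ satisfies (4). In particular (4) is valid for kernels. There are $O(|V|^6)$ such inequalities, and the same formula with $m=2$ gives (3).

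We close this section with the known results that we need. Write a system as $g_i(x)\ge0$, where the *slacks* $g_i$ are affine functions and an equation contributes two slacks. An affine function is *derivable* if it is a nonnegative integer combination of slacks. A rational system defining a nonempty polytope is TDI if and only if $cx-\mu$ is derivable for every integer vector $c$, where $\mu$ is the minimum of $cx$. A system is *box-TDI* if it remains TDI after adding arbitrary rational bounds on variables. The following facts can be found in [16].

- A system with a totally unimodular matrix is TDI.
- A TDI system with integer data defines an integral polyhedron (Edmonds and Giles).
- Turning inequalities of a TDI system into equations preserves the TDI property.
- The nonnegativity and clique inequalities of a perfect graph form a TDI system.

We also use three results from graph theory.

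- If $D$ is clique-acyclic, then $P\neq\emptyset$ [2]. If moreover $G$ is perfect, then $D$ has a kernel [4].
- A graph is perfect if and only if it has no induced odd cycle of length at least 5 and no induced complement of one [7].
- The line graph of a simple graph $J$ is perfect if and only if $J$ has no odd cycle of length at least 5. In this case every non-bipartite block of $J$ is $K_4$ or $K_{1,1,n}$ for some $n\ge1$ [18, 12].

## 2 Tight cliques

In this section $D$ is a clique-acyclic orientation of a quasi-line graph $G$. We show that on the support of $P$ the digraph consists of an oriented line graph, circulants and isolated nodes, and we describe how the other nodes are attached. This structure takes the place of the rotations used in [11].

Fix $\bar x$ in the relative interior of $P$, and let $S$ be its support. Every point of $P$ vanishes outside $S$. The *weight* of a set $X$ is $\bar x(X)$. The first claim extends a complementarity property of fractional stable matchings [14, 1]; compare [20, Lemma 3.6].

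**Claim 2.1.** *If $x\in P$ and $v\in S$, then $x(N^+[v])=x(N^-[v])=1$.*

*Proof.* By (1) and (2), $x(N^+[v])+x(N^-[v])\le2$ for every $v\in V$. Also $\sum_v x_v\,x(N^+[v])=\sum_v x_v\,x(N^-[v])$. Hence

$$2x(V)\le 2\sum_v x_v\,x(N^+[v])=\sum_v x_v\big(x(N^+[v])+x(N^-[v])\big)\le 2x(V).$$

This gives the two equations whenever $x_v>0$. Applying it to $\bar x$ and $(x+\bar x)/2$ gives them for all $v\in S$. □

Until the end of the proof of Theorem 2.3, cliques and neighbourhoods are taken in $D[S]$. A clique $Q$ with source $s$ and sink $t$ lies in $N^+[s]\cap N^-[t]$, so it has weight at most 1. We call it *tight* if its weight is 1. In that case $Q=N^+[s]=N^-[t]$.

**Claim 2.2.** *Let $Q$ be a tight clique with source $s$ and sink $t$, and let $v\in Q$. Then $N^+(v)\setminus Q$ is a clique, contains no neighbour of $s$, and is nonempty if $v\ne s$. The same holds for $N^-(v)\setminus Q$ with $t$ in place of $s$.*

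*Proof.* If $v=s$, the first set is empty. Let $v\neq s$. The set is nonempty because $N^+[v]\cap Q$ misses $s$ and so has weight less than 1. Let $r$ be an element of it. The arc $s\to r$ is excluded by $N^+[s]=Q$, and $r\to s$ would close a directed triangle. Two non-adjacent elements would therefore form a claw with $s$, centred at $v$. The second statement is symmetric. □

Taking $v=t$ and $v=s$ shows that $N^+[t]$ and $N^-[s]$ are cliques. Thus, for any $v\in S$, the set $N^+[v]$ is a clique if and only if $N^-[v]$ is. We call such nodes *extreme*. They are exactly the sources, and also exactly the sinks, of tight cliques.

Let $C(n,k)$ be the digraph on $\mathbb Z_n$ with arcs $i\to i+j$ for $1\le j\le k$.

**Theorem 2.3.** *Every connected component of $D[S]$ is of one of the following types.*

(a) *It is a single node.*

(b) *It is $C(n,k)$ with $k\ge2$ and $n>3k$.*

(c) *Each of its nodes $v$ lies in exactly two tight cliques. They have at least two nodes each, meet only in $v$, and cover $N(v)$.*

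*Proof.* Consider a component with at least two nodes. Its nodes have weight less than 1, so its tight cliques have at least two nodes. Call a node *central* if it is extreme and lies in a tight clique of which it is neither the source nor the sink.

**Case 1: the component has no central node.** Partition $N(v)$ into two cliques and add $v$ to both. The resulting cliques $Q_1,Q_2$ have total weight 2 by Claim 2.1, so both are tight.

Let $Q$ be any tight clique containing $v$. By symmetry we may assume that its source $s$ differs from $v$ and lies in $Q_1$. The node $s$ is extreme, and it is not the sink of $Q_1$ because $s\to v$. So it is the source of $Q_1$, and $Q=N^+[s]=Q_1$. This gives (c).

**Case 2: the component has a central node.** For a central node $v$, let $\sigma v$ be the source of the clique $N^+(v)$. We first show that $\sigma v$ is central.

Let $Q\ni v$ be a tight clique whose source $s$ and sink $t$ differ from $v$. Let $t'$ be the sink of the tight clique $Q'=N^+[v]$. Since $t\in N^+(v)$, we have $\sigma v\in N^-[t]=Q$. By Claim 2.2, $Q'$ has a node outside $Q=N^-[t]$, and this node must be an out-neighbour of $t$. Hence $t\to t'$ and $t'\notin Q$. So $\sigma v$ is neither the source nor the sink of $Q'$.

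To see that $\sigma v$ is extreme, it is enough to prove $N^-(\sigma v)\subseteq N^-[v]$. Suppose that $r\to\sigma v$ and $r\notin N^-[v]$. As $\sigma v$ is the source of $N^+(v)$, the node $r$ is not adjacent to $v$, and $r\notin Q'$. Choose $q\in N^+(\sigma v)\setminus Q'$. By Claim 2.2 for $Q'$, the node $r$ is not adjacent to $t'$, and $q$ is not adjacent to $v$. In particular $q\notin Q$. By Claim 2.2 for $Q$, neither $q$ nor $t'$ is adjacent to $s$. Thus $r,v,q,s,t'$ is a closed walk of length 5 in the complement of $G[N(\sigma v)]$. This complement is bipartite, a contradiction.

Now list $N^+[v]$ from source to sink as $v=v_0,v_1,\dots,v_k$, where $k=k(v)\ge2$. If $i<k$ and $v_i$ is central, then $\sigma v_i\in N^-[v_k]=N^+[v]$, so $\sigma v_i=v_{i+1}$. By induction,
$$N^+(v)=\{\sigma v,\dots,\sigma^{k(v)}v\}.$$
The set $N^+(v)$ is contained in $N^+[\sigma v]$ and has smaller weight, so $k(v)\le k(\sigma v)$.

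Take a cycle of the map $\sigma$, of length $n$. On it $k(v)$ is a constant $k$, so it induces $C(n,k)$ and no arc leaves it. By Claim 2.1, the values $\bar x_u\bar x_v$ on the arcs $u\to v$ form a positive circulation in $D[S]$, so no arc enters it either. Hence it is the whole component. Finally, $n\le3k$ would give opposite arcs or a directed triangle. □

We call the tight cliques in components of type (c) *hubs*. Let $H$ be the graph on the hubs in which each node of these components is an edge joining its two hubs. Then $H$ is simple, and these components together form its line graph.

For a hub $a$, write $Q_a$ for its clique, $d_a=|Q_a|\ge 2$ for its size, and $s_a,t_a$ for its source and sink. An edge of $H$ is the sink at one end if and only if it is the source at the other. So there is a permutation $\pi$ of the hubs with $t_a=s_{\pi(a)}$. The edges $t_a$ form a 2-factor $T$ of $H$. Its cycles have length at least 4, since $H$ is simple and $D$ has no directed triangle.

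For affine functions on $\mathbb R^V$, write $g\equiv g'$, and say that they are *congruent*, if $g-g'$ is an integer combination of the functions
$$x_v\quad(v\notin S),\qquad x(N^+[v])-1\quad(v\in S).$$
These functions vanish on $P$. In a component $C(n,k)$ we have $x_i\equiv x_{i+k+1}$.

Call $S$ *admissible* if $H$ is triangle-free and $k+1$ divides $n$ in every component of type (b).

**Claim 2.4.** *If $D$ has a kernel, then $k+1$ divides $n$ in every component of type (b). If $P$ is integral, then $S$ is admissible.*

*Proof.* On $C(n,k)$, a kernel is invariant under the shift by $\gcd(n,k+1)$ and contains exactly one of any $k+1$ consecutive nodes. So this greatest common divisor is $k+1$.

Let $P$ be integral. It is nonempty, so a kernel exists. Suppose that $H$ has a triangle, with edges $e=ab$, $f=ac$, $g=bc$ labelled so that $e\to f\to g$ and $e\to g$. Some kernel $K\subseteq S$ contains $f$, and it also contains some $h\in N^+[g]$. Then $h\ne f$, so $h\notin Q_c$. Hence $h\in Q_b$ and $e\to h$. Now $K$ meets $N^+[e]$ twice, contrary to Claim 2.1. □

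We turn to the nodes outside $S$. Call $w\notin S$ *active* if it has no neighbour in a component of type (b) and $N^+(w)$ contains none of the sets $N^+[e]\cap S$, $e\in S$. We repeatedly use the absence of directed triangles in the following form:

$$\text{if } w\to e\to f \text{ and } f\in N(w),\text{ then } w\to f. \tag{$*$}$$

**Claim 2.5.** *If $S$ is admissible and $w\notin S$ is not active, then $x(N^+[w])-1$ is congruent to a sum of variables.*

*Proof.* This is clear if $N^+(w)\supseteq N^+[e]\cap S$ for some $e\in S$. So let $C=C(n,k)$ be a component of type (b) with $Y=N(w)\cap C\neq\emptyset$, and put $p=k+1$. Since $n>3k$, nodes whose indices differ by a number in $[k+1,2k]$ are distinct and non-adjacent.

We first show:

(†) *If $r\in Y$ and $r-p,\,r+p\notin Y$, then $Y\cap[r-k,r+k]$ is not a clique.*

For $1\le j\le k$, one of $r+j$ and $r+j-p$ is in $Y$, as there is no claw at $r$. So the set has at least $k+1$ nodes. If it is a clique, it must be an interval $[i,i+k]$ containing $r$, and $i-1,\,i+k+1\notin Y$. As $k\ge2$, these two nodes and $w$ form a claw at $i+1$. This proves (†).

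By (†), $Y$ is not a clique. Since there is no claw at $w$, the node $w$ has no neighbour in $S\setminus C$.

The residue classes modulo $p$ are stable sets in $C$. Variables in the same class are congruent, and a sum of one variable from each class is congruent to 1. So it suffices to show that $N^+(w)$ meets every class.

Suppose that it misses a class $R$. As it has weight at least 1, it contains two nodes $i,i'$ of another class. Let $r$ and $r+p$ be the in-neighbour and the out-neighbour of $i$ in $R$. By $(*)$, $r+p\notin Y$, and then $r\in Y$ because there is no claw at $i$. In the same way $i'$ gives $r'\in Y\cap R$ with $r'\ne r$ and $r'+p\notin Y$.

There is no claw at $w$, so $Y\cap R=\{r,r'\}$. It follows that $r\pm p\notin Y$, and that the cyclic distance between $r$ and $r'$ is at least $2p$. By (†), $Y\cap[r-k,r+k]$ contains two non-adjacent nodes. They form a claw with $r'$, centred at $w$, a contradiction. □

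**Claim 2.6.** *Let $S$ be admissible. For every active node $w$ there are distinct hubs $a,b$, non-adjacent in $H$, such that*
$$N(w)\cap S=Q_a\cup Q_b,\qquad s_a\to w\to t_a,\qquad s_b\to w\to t_b.$$
*Two active nodes are adjacent if and only if their pairs of hubs intersect.*

*Proof.* Let $Y=N(w)\cap S$ and $Y^+=N^+(w)\cap S$. Call a hub $a$ *full* if $Q_a\subseteq Y$.

As $w$ is active, $(*)$ shows that each $e\in Y^+$ has an out-neighbour in $S\setminus Y$. So $e$ is an edge of $H$, and at most one of its ends is full. If neither end were full, we could choose an edge outside $Y$ at each end. These two edges are disjoint because $H$ is simple and triangle-free, so with $w$ they would form a claw at $e$. Thus each $e\in Y^+$ has exactly one full end.

Let $F$ be the set of full hubs meeting $Y^+$. For $a\in F$, we have $t_a\in Y^+$ by $(*)$, so $\pi(a)$ is not full. The edges $t_a$, $a\in F$, are therefore pairwise disjoint, and claw-freeness gives $|F|\le2$. Also $s_a\notin Y^+$ for $a\in F$, since $N^+[s_a]\cap S=Q_a\subseteq Y$. So $Y^+\cap Q_a$ has weight less than 1. As $Y^+$ has weight at least 1, $F$ consists of two hubs $a,b$.

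Suppose that $e\in Y\setminus(Q_a\cup Q_b)$. There is no claw at $w$, so $e$ is adjacent to $t_a$, say. Then $e\in Q_{\pi(a)}$ and $t_a\to e$. Hence $e\in Y^+\subseteq Q_a\cup Q_b$, a contradiction.

Suppose next that $e=ab$ is an edge of $H$. Both its ends are full, so $e\to w$. Every node of $Y^+$ is adjacent to $e$, so $Y^+\subseteq N^+(e)$. But $N^+(e)$ has weight less than 1. This proves the first statement.

We note that $t_{\pi(a)}\notin Y$. Otherwise it would be in $Y^+$ by $(*)$, its full end would be $\pi^2(a)$, and $Y^+$ would contain the source of a hub in $F$. If another active node $w'$ has the hub $a$, then $w$, $w'$ and $t_{\pi(a)}$ are neighbours of $t_a$, and $t_{\pi(a)}$ is adjacent to neither $w$ nor $w'$. So $w$ and $w'$ are adjacent.

Finally, suppose that $w$ and $w'$ are adjacent and have disjoint pairs. There is no claw at $w$, so $w'$ is adjacent to $t_a$, say. Then $\pi(a)$ is a hub of $w'$, and $w\to t_a=s_{\pi(a)}\to w'$. By $(*)$, $w\to w'$. By symmetry $w'\to w$, which is impossible. □

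Let $S$ be admissible. The active nodes with a given pair $\{a,b\}$ form a clique. If it is nonempty, we add its sink to $H$ as an edge $ab$. Let $W$ be the set of added edges and $H^+$ the resulting simple graph. By Claim 2.6, $G[E(H)\cup W]$ is the line graph of $H^+$.

If $w$ is active and $w'\in W$ has the same pair, then $N^+(w')\cap S\subseteq N^+(w)$ by $(*)$. So, for nonnegative vectors vanishing outside $S$, inequality (3) for $w'$ implies (3) for $w$.

The *3-sun* is the line graph of a triangle with one pendant edge at each node.

**Theorem 2.7.** *If $G$ is perfect, then $S$ is admissible and all edges of non-bipartite blocks of $H^+$ belong to $W$. If in addition $G$ has no induced 3-sun, then $H^+$ is bipartite.*

*Proof.* Let $J$ be $H$ or, if $S$ is admissible, $H^+$. We show that the edges of non-bipartite blocks of $J$ have weight 0.

The line graph of $J$ is an induced subgraph of $G$, so $J$ has no odd cycle of length at least 5. In particular the cycles of $T$ are even. Suppose that a non-bipartite block contains an edge of $T$, and hence a whole cycle of $T$. The block is $K_4$ or $K_{1,1,n}$, so this cycle has length 4 and has a chord $h$, joining some $a$ to $\pi^2(a)$. Then
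$$h\to t_a\to t_{\pi(a)}=s_{\pi^2(a)}\to h$$
is a directed triangle, a contradiction.

Let $J_0$ be obtained from $J$ by deleting the edges of the non-bipartite blocks. It is bipartite and contains $T$, so the two colour classes of each component have the same size. The edges of $J$ at any hub have total weight 1. Therefore, if a deleted edge of positive weight has an end in one colour class of a component, then such an edge also has an end in the other class.

Form an auxiliary graph whose nodes are the components of $J_0$ and the non-bipartite blocks of $J$. For each such block $B$ and each hub $a$ at which $B$ has an edge of positive weight, add an edge from $B$ to the component containing $a$. This graph has no cycle and no parallel edges, because two distinct nodes of a block cannot be joined by a walk avoiding its edges. No component has degree 1, by the previous paragraph. No block has degree 1, as an edge has two ends. So the auxiliary graph has no edges, as required.

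For $J=H$ all edges have positive weight, so $H$ is bipartite. Since $D$ has a kernel, $S$ is admissible by Claim 2.4. The case $J=H^+$ now gives the first statement.

A non-bipartite block of $H^+$ contains a triangle $abc$. The edges $t_a,t_b,t_c$ are not in the block, so they lead to three distinct hubs outside it. These six edges induce a 3-sun in $G$. □

## 3 Polyhedral results

### 3.1 Variables on the hubs

We keep the notation of Section 2 and assume that $S$ is admissible. As in [11], we first treat a system that involves only the support. Its variables are cumulative sums, an idea taken from the geometric representation of Teo and Sethuraman [17].

Add each component of type (a) or (b) to $H^+$ as an isolated hub $a$. Let $Q_a$ be a fixed tight clique of this component, and put $d_a=|Q_a|$. In type (b), $Q_a$ has one node in each residue class modulo $k+1$.

For every hub, list $Q_a$ from sink to source as $e(a,1),\dots,e(a,d_a)$. For an edge $h$ of $H^+$ at $a$, let $r_a(h)=|N^+[h]\cap Q_a|$. This intersection consists of the first $r_a(h)$ nodes of the list. For $w\in W$ we have $0<r_a(w)<d_a$. If $A$ is a set of at least two hubs pairwise joined by edges of $W$, let
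$$r_a(A)=\max\{r_a(ab): b\in A\setminus\{a\}\}\qquad(a\in A).$$

We use variables $z(a,i)$ for $0\le i\le d_a$, and write $y(a,i)=z(a,i)-z(a,i-1)$. The system is

$$z(a,0)=0,\quad z(a,d_a)=1,\quad y(a,i)\ge0\qquad\text{if } a \text{ is a hub and } 1\le i\le d_a, \tag{5}$$
$$z(a,r_a(e))+z(b,r_b(e)-1)=1\qquad\text{if } e=ab\in E(H), \tag{6}$$
$$z(a,r_a(w))+z(b,r_b(w))\ge1\qquad\text{if } w=ab\in W, \tag{7}$$
$$\sum_{a\in A}z(a,r_a(A))\ge|A|-1. \tag{8}$$

Equation (6) is taken for both orders of $a$ and $b$. In (8), $A$ runs over the sets of three or four hubs pairwise joined by edges of $W$.

Define a linear map $\alpha$ by $\alpha(x)(a,i)=\sum_{j\le i}x_{e(a,j)}$. For each $v\in S$, fix a pair $(a,i)$ such that $e(a,i)$ is $v$ or, in type (b), is in the residue class of $v$. Put $\beta(z)_v=y(a,i)$. For $v\notin S$ put $\beta(z)_v=0$. Both maps have integer coefficients.

**Claim 3.1.**

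(i) *$\beta(\alpha(x))_v\equiv x_v$ for every $v\in V$.*

(ii) *After the substitution $z=\alpha(x)$, each slack of (5)–(7) is congruent to 0 or to a slack of (1) or (3), and each slack of (8) is congruent to a slack of (4).*

(iii) *The maps $\alpha$ and $\beta$ are mutually inverse bijections between $P$ and the polytope (5)–(7).*

*Proof.* Part (i) and the case of (5) follow from the definitions. After the substitution, the left sides of (6) and (7) are $x(N^+[e]\cap S)$ and $x(N^+[w]\cap S)$.

For (8), let $Z\subseteq W$ be the edge set of the complete graph on $A$. The hubs of $A$ are pairwise non-adjacent in $H$, so a node $u\in S$ lies in at most one $Q_a$ with $a\in A$. If it lies in none, its coefficient in (4) is 0. If $u=e(a,i)$ with $a\in A$, then all edges of $Z\cap N^-[u]$ are incident to $a$, and there is such an edge exactly when $i\le r_a(A)$. So its coefficient is 1 in this case and 0 otherwise. This proves (ii).

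By (i) and (ii), $\alpha$ maps $P$ into the polytope (5)–(7), and $\beta\alpha$ is the identity on $P$. Conversely, let $z$ satisfy (5)–(7) and put $x=\beta(z)$. The two equations (6) for $e=ab$ give $y(a,r_a(e))=y(b,r_b(e))$. Hence $\alpha(x)=z$.

The vector $x$ is nonnegative and vanishes outside $S$. By (5) and (6), $x(N^+[v])=1$ for $v\in S$. This implies (2), since a clique of $G[S]$ lies in the closed out-neighbourhood of its source. For $w\notin S$, inequality (3) follows from (7) if $w$ is active and from Claim 2.5 otherwise. □

**Theorem 3.2.**

(a) *If $H^+$ is bipartite, then (5)–(7), together with arbitrary rational bounds on the differences $y(a,i)$, is TDI.*

(b) *If $G$ is perfect, then (5)–(8) is TDI.*

*Proof.* (a) Negate the variables of the hubs in one colour class. Every row then has entries in $\{0,\pm1\}$, with at most one $+1$ and at most one $-1$. So the matrix is totally unimodular.

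(b) For a block $B$ of $H^+$, possibly an isolated hub, let $\Sigma_B$ consist of (5) for the hubs of $B$ and of (6)–(8) for the edges and cliques of $B$. The whole system is the union of the systems $\Sigma_B$. It has an integer solution, namely the image of a kernel under $\alpha$. We show that each $\Sigma_B$ is TDI and then glue the blocks.

If $B$ is bipartite, the argument of (a) applies. Otherwise all edges of $B$ are in $W$, by Theorem 2.7. Make the unimodular change to the variables $z(a,0)$ and $y(a,i)$. Up to adding integer multiples of equations to other rows, $\Sigma_B$ consists of the equations $z(a,0)=0$ and

$$y\ge0,\qquad \sum_{i=1}^{d_a} y(a,i)=1,\qquad \sum_{a\in A}\ \sum_{i>r_a(A)}y(a,i)\le1. \tag{9}$$

Here $A$ runs over all cliques of $B$ with at least two nodes, since $B$ contains no $K_5$.

Define a graph $\Gamma$ on the pairs $(a,i)$, where $a$ is a hub of $B$ and $1\le i\le d_a$. Pairs with the same hub are adjacent. For $a\ne b$, the pairs $(a,i)$ and $(b,j)$ are adjacent if $ab$ is an edge of $B$, $i>r_a(ab)$ and $j>r_b(ab)$. Each sum in (9) runs over a clique of $\Gamma$, and each clique of $\Gamma$ is contained in one of these. So the slacks of all clique inequalities of $\Gamma$ are derivable from (9), and (9) is TDI if $\Gamma$ is perfect.

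Two nodes of $\Gamma$ with the same hub have nested closed neighbourhoods. An odd cycle of length at least 5 has no such pair of nodes, and neither does its complement. So an induced copy of either graph in $\Gamma$ uses each hub at most once. Both graphs are Hamiltonian, so a copy would give an odd cycle of length at least 5 in $B$. There is no such cycle, and $\Gamma$ is perfect by [7].

The gluing step follows Chvátal's argument for clique cutsets [8]. The constant 1 is derivable from (5) for any hub. Hence, by the theorem of Edmonds and Giles, a union of systems $\Sigma_B$ is TDI if and only if it has the following property: every affine function with integer coefficients that is nonnegative on the integer solutions is derivable.

Order the blocks so that each shares at most one hub with the union of its predecessors. Let $\Sigma''$ be the system of a block, and $\Sigma'$ the union of the preceding systems, which is TDI by induction. Let $g$ be an affine function with integer coefficients that is nonnegative on the integer solutions of $\Sigma'\cup\Sigma''$. Write $g=g'+g''$, where $g'$ and $g''$ have integer coefficients and use only the variables of $\Sigma'$ and $\Sigma''$, respectively.

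Suppose that the systems share a hub $a$. An integer solution of either system has $y(a,i)=1$ for exactly one $i$, which we call its *state*. Integer solutions of the two systems combine exactly when their states agree. Let $\mu_i$ be the minimum of $g'$ over the integer solutions of $\Sigma'$ in state $i$. If there is none, let $\mu_i$ be an integer so large that $g''+\mu_i\ge0$ on all solutions of $\Sigma''$. Put $\psi=\sum_i\mu_i\,y(a,i)$. If no hub is shared, let $\psi$ be the constant minimum of $g'$ over the integer solutions of $\Sigma'$.

In both cases $g'-\psi$ is nonnegative on the integer solutions of $\Sigma'$, and $g''+\psi$ on those of $\Sigma''$. Both functions are derivable, and so is their sum $g$. □

Perfect graphs enter the theory of stable marriages in a related way in [9], where a TDI description is obtained from the antichain polytope of a poset.

### 3.2 Variables on all nodes

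To return to the original variables we use an integer adjustment that also appears in [6] and [20, Lemma 2.9].

**Claim 3.3.** *Every function congruent to 0 is derivable from (1)–(3).*

*Proof.* Let $g$ be $x_v$ with $v\notin S$, or $x(N^+[v])-1$ with $v\in S$. Then $g$ is a slack, and it vanishes on the nonempty polytope $P$. By linear programming duality, $-g$ is a nonnegative rational combination of slacks. So $-qg$ is derivable for some positive integer $q$, and hence so is $-g=-qg+(q-1)g$. □

**Theorem 3.4.** *Let $D$ be a clique-acyclic orientation of a claw-free perfect graph. Then the system (1)–(4) is TDI and describes the convex hull of the kernels of $D$.*

*Proof.* By Theorem 2.7, $S$ is admissible. Let $c\in\mathbb Z^V$, and let $\mu$ be the minimum of $c\beta(z)$ subject to (5)–(8). By Theorem 3.2(b), it is attained at an integer vector $z^*$. By Claim 3.1(iii), $\beta(z^*)$ is the incidence vector of a kernel. So it satisfies (1)–(4), and it has cost $\mu$.

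Again by Theorem 3.2(b), $c\beta(z)-\mu$ is derivable from (5)–(8). Substitute $z=\alpha(x)$ in this identity. By Claim 3.1(i) and (ii), $cx-\mu$ is congruent to a function derivable from (1)–(4). By Claim 3.3 it is itself derivable. Thus $\mu$ is the minimum of $cx$ subject to (1)–(4), it is attained by a kernel, and there is an integer optimal dual solution. □

With $|\mathcal Q|\le2|V|$ the system has polynomial size, so a minimum cost kernel of such a digraph can be found by linear programming. We next determine when (4) is unnecessary. Perfectness is not assumed here.

**Theorem 3.5.** *For a clique-acyclic orientation of a quasi-line graph, the following are equivalent and can be tested in polynomial time.*

(i) *The polytope $P$ is integral.*

(ii) *Rothblum's system (1)–(3) is TDI.*

(iii) *Rothblum's system (1)–(3) is box-TDI.*

(iv) *$S$ is admissible and $H^+$ is bipartite.*

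*Proof.* The implications (iii)⇒(ii)⇒(i) are standard.

Assume (i). By Claim 2.4, $S$ is admissible, and by Claim 3.1 the polytope (5)–(7) is integral. Let $z^*(a,0)=0$, $z^*(a,d_a)=1$, and $z^*(a,i)=1/2$ for $0<i<d_a$. For $e=ab\in E(H)$ we have $r_a(e)=d_a$ exactly when $r_b(e)=1$. So $z^*$ satisfies (6). It also satisfies (5), and it satisfies (7) with equality.

The smallest face containing $z^*$ has an integer point $z$. Every constraint tight at $z^*$ is tight at $z$. So for each hub $a$ of $H$, the numbers $z(a,i)$, $0<i<d_a$, have a common value $\zeta_a\in\{0,1\}$. By (7), $\zeta_a+\zeta_b=1$ for $ab\in W$. An edge $e=ab$ of $H$ is not the source at both ends. If $e\neq s_a$, then (6) reads $\zeta_a+\zeta_b=1$. Thus $\zeta$ shows that $H^+$ is bipartite, and (iv) holds.

Assume (iv), and add rational bounds to (1)–(3) so that the system remains feasible. The bounds for $v\notin S$ then hold throughout $P$. For $v\in S$, impose the bounds of $x_v$ on the difference $\beta(z)_v$ in (5)–(7). The maps $\alpha$ and $\beta$ are bijections between the two restricted polytopes. By Claim 3.1(i), the substitution $z=\alpha(x)$ turns the slack of each new bound into a function congruent to the slack of the original bound.

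Let $c\in\mathbb Z^V$, and let $\mu$ be the common minimum of $cx$ and $c\beta(z)$ on the restricted polytopes. By Theorem 3.2(a), $c\beta(z)-\mu$ is derivable. Substituting and using Claims 3.1 and 3.3, we see that $cx-\mu$ is derivable from (1)–(3) and the bounds. This proves (iii).

By Claim 2.1, the points of $P$ satisfy all clique inequalities, so $P$ does not depend on $\mathcal Q$. A family with at most $2|V|$ members is found by 2-colouring the complement of each neighbourhood. Then $S$ is found by $|V|$ linear programs. The tight cliques are the cliques among the sets $N^+[v]\cap S$, $v\in S$. From them one obtains $H$ and the active nodes, and checks (iv). □

Theorems 2.7 and 3.5 give the following.

**Corollary 3.6.** *For every clique-acyclic orientation of a claw-free perfect graph with no induced 3-sun, Rothblum's system is box-TDI.* □

The 3-sun contains an induced $K_4$ minus an edge, and the line graph of a simple bipartite graph does not. So the corollary contains the theorems of [11] and [3].

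### 3.3 Examples

We show that both cases of (4) are needed, already for line graphs. Given a simple graph $J$, attach to each node $a$ a new 4-cycle through $a$ with cyclic preferences. Let its two edges $t_a$ and $s_a$ at $a$ be the best and the worst edge there. Between them, rank the edges of $J$ according to one common linear order. The resulting orientation $D_J$ of the line graph is clique-acyclic. For $J=K_3$ and $J=K_4$ the line graph is perfect.

For $p\in[0,1]^{V(J)}$, let $x^p$ be $p_a$ on $t_a$ and on the opposite edge of its cycle, $1-p_a$ on the other two edges, and 0 on $E(J)$. Then $x^p\in P$ if and only if $p_a+p_b\ge1$ for all $ab\in E(J)$. A kernel disjoint from $E(J)$ contains $t_a$ or $t_b$ for each $ab\in E(J)$. So if $x^p$ is a convex combination of kernels, then $\sum_a p_a$ is at least the vertex cover number of $J$.

- Let $J=K_3$ and $p_a=1/2$ for all $a$. Then $x^p$ is in $P$ but not in the convex hull of kernels. (This is an even-cycle obstruction in the sense of [20].) The graph has no induced octahedron, so the inequalities with $m=3$ are needed.

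- Let $J=K_4$ and $p_a=2/3$ for all $a$. Again $x^p$ is in $P$ but not in the convex hull of kernels. For any triangle $Z$, the edges in $Z\cap E(J)$ form a 3-colourable graph on $V(J)$. The complements of the colour classes give 0/1 vectors $p^1,p^2,p^3$ with average $p$. The support of each $x^{p^i}$ meets $N^+[v]$ for all $v\in Z$, so $x^p$ satisfies (4) for $Z$. Hence the inequalities with $m=4$ are needed.

The construction also explains the two assumptions on the graph in Theorem 3.4. For arbitrary $J$, give cost 1 to each $t_a$, cost $|V(J)|+1$ to each element of $E(J)$, and cost 0 to the other nodes. The minimum cost of a kernel of $D_J$ is the vertex cover number of $J$. This remains true if we delete all arcs incident to $E(J)$ except those entering the nodes $t_a$, and the underlying graph is then bipartite. So for clique-acyclic orientations, the minimum cost kernel problem becomes NP-hard if either perfectness or claw-freeness is dropped.
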